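# A Short Convergence Proof for Asynchronous Distributed Learning Based on Parameter Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joshi, Iutzeler and Amini introduced an asynchronous method in which a master averages the latest gradient steps of several machines. Their main theorem states that it converges for every fixed stepsize in $]0,2/L[$, whatever the bound on the delays. We prove this theorem by expanding one square and passing to one cluster point. The idea is to apply cocoercivity at a point between the minimizer and the new iterate, rather than at the minimizer. The proof is self-contained and also covers unbounded delays.

## 1 Introduction

When a training set is spread over $M$ machines, learning a shared parameter $w\in\mathbb R^d$ amounts to minimizing

$$
\mathcal L(w)=\sum_{i=1}^M \mathcal L_i(w), \tag{1}
$$

where only machine $i$ knows $\mathcal L_i$. In the method of Joshi, Iutzeler and Amini [5], each machine takes a gradient step from a possibly outdated copy of $w$, and a master averages the latest results. Theorem 1 of [5] asserts convergence for all stepsizes $0<\gamma<2/L$, the usual range for gradient descent.

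Earlier analyses of this iteration take two routes. The first reaches all these stepsizes by comparing each local gradient step with the same step taken from the minimizer. The progress is then measured at $M$ different outdated points, and a further argument must tie the machines together. In [5], the delayed errors are stacked in a vector of size $M(D+1)$, where $D$ bounds the delays. This vector is controlled by stochastic matrices, and a consensus argument is sketched. Mishchenko, Iutzeler and Malick [6, Th. 3.4] treat a more general algorithm with unbounded delays, using a division of time into epochs and a joint extraction of limits for the master and all local parameters. For a related fixed point scheme, Combettes and Glaudin [4, Th. 3.2] use concentrating arrays to show that the outdated points merge.

The second route, due to Chraibi, Iutzeler, Malick and Rogozin [3, Lem. 2 and Th. 1], is the simplest we know and the closest to ours. It measures progress by the objective value at the new iterate, so the machines need not be compared. However, it is restricted to $\gamma<1/L$ and therefore does not give the theorem of [5]. It relies on a descent inequality from [1], applied in a product space, and on the epochs of [6].

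In this paper, we keep the plan of [3], an inequality followed by a cluster point, but evaluate the objective *part of the way* from the minimizer to the new iterate. The inequality then follows in a few lines from the definition of cocoercivity, for all $\gamma<2/L$ at once. No consensus argument, descent lemma or division into epochs is needed.

Section 2 recalls the method and contains the whole proof. Section 3 gives two by-products.

## 2 Asynchronous Distributed Strategy

We first fix the notation, then state and prove the convergence theorem.

### 2.1 Description

The master stores one parameter $w_i^k$ per machine, together with their average $\overline w^k$. The initial values $w_i^0$ are arbitrary. The clock moves from $k$ to $k+1$ when some machine $i$ delivers a result. That result was computed from an earlier average $\overline w^{k-d_i^k}$, where $d_i^k\in\{0,\dots,k\}$ is the delay.

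### 2.2 Consistency justification

The hypotheses are those of [5].

**Assumption 1 (on the functions).**

a. $\mathcal L$ has exactly one minimizer, $w^\star$.

b. The functions $\mathcal L_i$ are differentiable, with $\frac1L$-cocoercive gradients: for all $x,y\in\mathbb R^d$,
$$
\|\nabla\mathcal L_i(x)-\nabla\mathcal L_i(y)\|^2\le L\,\langle x-y,\nabla\mathcal L_i(x)-\nabla\mathcal L_i(y)\rangle .
$$

In particular, $\nabla\mathcal L$ is monotone, so $\mathcal L$ is convex.

**Assumption 2 (on the algorithm).** Every machine delivers infinitely many results, and all delays satisfy $d_i^k\le D$ for some $D<\infty$.

In [5], the first clause appears in the text introducing the assumption, which requires computations to have bounded duration. It is clearly necessary, since the loss of a silent machine has no influence on the iterates.

> **Asynchronous Distributed Gradient update rule** [5]
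>
> If machine $i$ delivers at time $k+1$:
>
> **(Local step)** $\;w_i^{k+1}=\overline w^{k-d_i^k}-\gamma\nabla\mathcal L_i(\overline w^{k-d_i^k})$, and $w_j^{k+1}=w_j^k$ for $j\ne i$.
>
> **(Master step)** $\;\overline w^{k+1}=\frac1M\sum_{j=1}^M w_j^{k+1}$ is computed and broadcast.

Let $k_0$ be a time by which every machine has delivered. For $k\ge k_0$, let $\ell+1\le k$ be the time of the latest delivery of machine $i$, and put $\tau_i(k)=\ell-d_i^\ell$. The rule and Assumption 2 give

$$
\overline w^k=\frac1M\sum_{i=1}^M\Big(\overline w^{\tau_i(k)}-\gamma\nabla\mathcal L_i(\overline w^{\tau_i(k)})\Big),
\qquad \tau_i(k)<k,\qquad \lim_{k\to\infty}\tau_i(k)=\infty. \tag{2}
$$

**Theorem 1 (Convergence).** *Under Assumptions 1 and 2, for every $\gamma\in\,]0,2/L[$, the averages $\overline w^k$ converge to $w^\star$.*

*Proof.* After translating the variable and adding a constant to $\mathcal L_1$, we may assume that $w^\star=0$ and $\mathcal L(0)=0$. Thus $\mathcal L(w)>0$ for $w\neq0$. Set $\theta=1-\gamma L/2\in\,]0,1[$.

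*Step 1: one square.* Fix $k\ge k_0$ and write
$$
z=\overline w^k,\qquad x_i=\overline w^{\tau_i(k)},\qquad g_i=\nabla\mathcal L_i(x_i)-\nabla\mathcal L_i(\theta z).
$$
Since $\|g_i\|^2\le L\langle x_i-\theta z,g_i\rangle$ and $\frac4L(1-\theta)=2\gamma$,

$$
\begin{aligned}
0\le\Big\|x_i-z-\tfrac2L g_i\Big\|^2
&\le\|x_i-z\|^2-\tfrac4L\langle x_i-z,g_i\rangle+\tfrac4L\langle x_i-\theta z,g_i\rangle\\
&=\|x_i-z\|^2+2\gamma\langle z,g_i\rangle\\
&=\|x_i\|^2+\|z\|^2-2\langle z,\,x_i-\gamma\nabla\mathcal L_i(x_i)\rangle-2\gamma\langle z,\nabla\mathcal L_i(\theta z)\rangle .
\end{aligned} \tag{3}
$$

Now average over $i$. By (2), the vectors $x_i-\gamma\nabla\mathcal L_i(x_i)$ have mean $z$. By convexity, $\langle\theta z,\nabla\mathcal L(\theta z)\rangle\ge\mathcal L(\theta z)$. Hence

$$
\|\overline w^k\|^2+\frac{2\gamma}{M\theta}\,\mathcal L(\theta\,\overline w^k)\;\le\;\frac1M\sum_{i=1}^M\|\overline w^{\tau_i(k)}\|^2 . \tag{4}
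$$

*Step 2: one cluster point.* By (4), $\|\overline w^k\|\le\max_{j<k}\|\overline w^j\|$ for all $k\ge k_0$, so the sequence is bounded. Let $r=\limsup_k\|\overline w^k\|$, and take a subsequence converging to a point $u$ with $\|u\|=r$. Since $\tau_i(k)\to\infty$, the right-hand side of (4) has upper limit at most $r^2$. Passing to the limit along the subsequence gives
$$
r^2+\frac{2\gamma}{M\theta}\,\mathcal L(\theta u)\le r^2 .
$$
So $\mathcal L(\theta u)\le0$, which forces $u=0$ and $r=0$. ∎

The proof uses Assumption 2 only through (2). It therefore allows simultaneous deliveries, as well as unbounded delays with $\tau_i(k)\to\infty$. The latter is the total asynchrony of [2, Ch. 6], also covered by [3, 6].

Completing a square against cocoercivity is a classical device (see, e.g., [7]). It gives, for any $x,y,z$,
$$
\langle z-y,\nabla\mathcal L_i(x)-\nabla\mathcal L_i(y)\rangle\ge-\tfrac L4\|x-z\|^2 .
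$$
Our contribution is the choice $y=w^\star+\theta(z-w^\star)$, which we have not seen used elsewhere. The customary choice $y=w^\star$ yields a gain of $\frac\theta M\sum_i\|x_i-z\|^2$, which involves all the outdated points. Moving $y$ towards $z$ trades this gain for one that depends on $z$ alone and vanishes only at the minimizer. This is why Step 2 is immediate.

For comparison, the Euclidean case of [3, Lem. 2] reads, in our normalization,
$$
\|z\|^2+\frac{2\gamma}{M}\mathcal L(z)+\frac{1-\gamma L}{M}\sum_{i=1}^M\|x_i-z\|^2\le\frac1M\sum_{i=1}^M\|x_i\|^2 .
$$
Its third term has the wrong sign when $\gamma>1/L$. Inequality (4) has no such term.

## 3 Applications

The following two consequences of the computation are not needed for Theorem 1.

### 3.1 A Linear Rate for Binary Classification

Suppose in addition that $\mathcal L(w)-\mathcal L(w^\star)\ge\frac{M\mu}{2}\|w-w^\star\|^2$ for some $\mu>0$ and all $w$. This holds for the logistic loss of [5, Sect. 3.1] with a positive $\ell_2$ penalty. With $\rho=1/(1+\gamma\theta\mu)$, inequality (4) gives
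$$
\|\overline w^k-w^\star\|^2\le\rho\,\max_i\|\overline w^{\tau_i(k)}-w^\star\|^2\qquad(k\ge k_0).
$$
If $k-\tau_i(k)\le B$ for all $i$ and all $k\ge k_0$, induction on $k$ yields
$$
\|\overline w^k-w^\star\|^2\le\rho^{(k-k_0)/B}\max_{j<k_0}\|\overline w^j-w^\star\|^2\qquad(k\ge0).
$$
A linear rate is proved in [6, Th. 3.2] when every $\mathcal L_i$ is strongly convex. Here only the quadratic growth of their sum is used.

### 3.2 Non-smooth Regularization

Let $h$ be proper, convex and lower semicontinuous, and impose Assumption 1a on $F=\mathcal L+h$ instead of $\mathcal L$. Let the master broadcast
$$
\overline w^k=\operatorname{prox}_{\gamma h/M}\Big(\frac1M\sum_{i=1}^M w_i^k\Big).
$$
Then $\overline w^k$ converges to the minimizer of $F$.

To see this, normalize so that $w^\star=0$ and $F(0)=0$. Inequality (3) is unchanged. The vectors $x_i-\gamma\nabla\mathcal L_i(x_i)$ now have mean $z+\frac\gamma M s$ for some $s\in\partial h(z)$, and convexity gives
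$$
\theta\langle z,s\rangle\ge\theta\big(h(z)-h(0)\big)\ge h(\theta z)-h(0).
$$
Averaging (3) therefore gives (4) with $F$ in place of $\mathcal L$. Step 2 applies because $F$ is lower semicontinuous. This recovers the unique-minimizer part of [6, Th. 3.4] for a common stepsize and one local step per exchange.

## 4 Conclusion

We proved the convergence theorem of [5] under its original hypotheses and for its whole range of stepsizes. Applying cocoercivity at an intermediate point gives inequality (4), after which a single cluster point handles the delays. The same computation gives a linear rate under quadratic growth and covers a proximal master step.
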